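# Critical rounding rates and efficient bandwidth selection for data with ties in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** A sample is rounded to bins of width proportional to $n^{-\gamma}$, and the bandwidth minimising the integrated square error of the unrounded kernel estimator is to be estimated with error $n^{-3/10}$. Cross-validation with added noise was known to achieve this for $\gamma\geqslant2/5$ and six derivatives. For densities of Sobolev smoothness $s>9/4$ and a search among bandwidths of order $n^{-1/5}$, we find the critical exponent of that method, within the range $\gamma>1/5$, for all Lipschitz symmetric beta kernels. It is $13/40$ for the Epanechnikov kernel. For any Lipschitz symmetric density kernel with exponentially decaying tails and derivative, we then construct a selector which is asymptotically normal whenever $\gamma\geqslant1/\{10\min(2s-4,s+1)\}$. For six derivatives this is $1/70$. The selector is locally asymptotically minimax and less variable than cross-validation on the unrounded data. On coarser grids every selector loses the rate at some density of smoothness $s$.

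**Keywords** Cross-validation · Ties · Rounding · Kernel density estimator · Asymptotic efficiency

## 1 Introduction

Least squares cross-validation breaks down on rounded data, because a moderate number of ties sends its score function to $-\infty$ as the bandwidth decreases (Silverman 1986). Chiu (1991) dealt with this by truncating the empirical characteristic function. Żychaluk and Patil (2008) proposed instead to spread each observation uniformly over its bin. Their main result, Theorem 3, concerns bins of width $Dn^{-\gamma}$, a density with six derivatives and a twice continuously differentiable kernel of compact support. It states that, for $\gamma\geqslant2/5$, the selected bandwidth is asymptotically normal at rate $n^{-3/10}$ about the optimal bandwidth of the unrounded sample.

For unrounded data, the limit law of cross-validation is due to Hall and Marron (1987). Hall and Johnstone (1992) found the smallest possible variance and a selector attaining it. For rounded data, Scott and Sheather (1985) and Hall and Wand (1996) studied the accuracy of the binned estimator. Jang and Loh (2010) and Reyes et al. (2017) proposed selectors for grouped samples, while Savchuk et al. (2010) and Abadir and Lubrano (2024) gave criteria which tolerate ties. To our knowledge, neither the coarsest admissible grid nor the smallest attainable variance has been determined for rounded data.

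We determine both, for densities with $s>9/4$ square integrable derivatives and the kernels specified in Sect. 3. We first show that the noise leaves a periodic ripple in the score function. For symmetric beta kernels this ripple gives the exact exponent at which the limit theorem of Żychaluk and Patil fails. We then give a criterion without the ripple. It works on every shrinking grid on which any method can keep the rate $n^{-3/10}$ throughout the smoothness class, and it has the smallest possible local minimax risk.

The new criterion combines Chiu's frequency cut-off, Sheppard's correction, and Hall and Johnstone's idea of retaining the observable part of the fluctuation of the integrated square error. On very fine grids our variance bound reduces to theirs. The bound on coarser grids and the critical rounding rates are new. Our proofs start from the linearisation of Hall and Marron (1987).

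## 2 Definitions

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and characteristic function $\varphi$. For a function $B$, write $B_h(x)=B(x/h)/h$ and $R(B)=\int B^2$. The kernel $K$ has Fourier transform $\kappa$ and variance $\mu$. Put
$$\mathrm{ISE}_X(h)=\int\Big\{n^{-1}\sum_iK_h(z-X_i)-f(z)\Big\}^2dz .$$
The *optimal bandwidth* $\hat h_{X,\mathrm{opt}}$ minimises $\mathrm{ISE}_X$ over all $h>0$. Minimisers are chosen measurably, and are set equal to 1 if they do not exist. With $\theta=R(f'')$, the function
$$A(h)=\frac{R(K)}{nh}+\frac{\mu^2\theta h^4}4$$
has its minimum at $h_0=c_0n^{-1/5}$, where $c_0=\{R(K)/(\mu^2\theta)\}^{1/5}$.

Let $\|\cdot\|_s$ be the sum of the $L^1$ norm and the $L^2$-Sobolev norm of order $s$. The densities with $\|f\|_s<\infty$ form a complete metric space $\mathcal F_s$.

### 2.1 Discretisation and contamination

**Definition 1** *Let $\delta=\delta_n\to0$. The* bins *are the intervals $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$. The* discretised *observation $\tilde X_i$ is the midpoint of the bin containing $X_i$. The* contaminated *observation is $Y_i=\tilde X_i+U_i$, where the $U_i$ are i.i.d. uniform on $[-\delta/2,\delta/2]$ and independent of the data. A* selector *is a measurable function of $\tilde X_1,\dots,\tilde X_n$ and of independent randomisation.*

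If $\Pi$ denotes averaging over bins, then $Y_i$ has density $g=\Pi f$. Let $\psi$ and $\varphi_Y$ be the characteristic functions of $\tilde X_i$ and $Y_i$, and put
$$\Omega=[-\pi/\delta,\pi/\delta],\qquad t_k=t+2\pi k/\delta,\qquad S(t)=\Big\{\frac{\sin(\delta t/2)}{\delta t/2}\Big\}^2 .$$
Then $|\varphi_Y|^2=S|\psi|^2$ and $\sum_kS(t_k)=1$. Also $S\geqslant4/\pi^2$ on $\Omega$.

### 2.2 Cross-validation with contaminated sample

With $K^*=K*K-2K$, the score function is
$$M_Y(h)=\frac{R(K)}{nh}+\frac1{n^2}\sum_{i\ne j}K_h^*(Y_i-Y_j).$$
We also allow $M_Y$ to be the mean of such functions over any number of independent samples of noise. Following Żychaluk and Patil (2008), we minimise over $I_n=[b_1n^{-1/5},b_2n^{-1/5}]$, where $0<b_1<c_0<b_2$. The minimiser is $\hat h_{Y,\mathrm{cv}}$. Its counterparts for the unrounded sample are $M_X$ and $\hat h_{X,\mathrm{cv}}$.

### 2.3 A criterion in the frequency domain

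Let $T=\min(n^{1/5}/\log n,\ \pi/\delta)$ and $\hat\Psi(t)=n^{-2}\sum_{i\ne j}\cos t(\tilde X_i-\tilde X_j)$. Define
$$\hat\theta=\frac1{2\pi}\int_{|t|\leqslant T}\frac{t^4\hat\Psi(t)}{S(t)}dt,\qquad W(h)=\frac1{2\pi}\int_{T<|t|\leqslant\pi/\delta}\sum_k\kappa^2(ht_k)S(t_k)\,\hat\Psi(t)\,dt .$$
The *spectral bandwidth* $\tilde h$ minimises
$$\tilde M(h)=\frac{R(K)}{nh}+\frac{\mu^2\hat\theta h^4}4+W(h)$$
over all $h>0$. It requires neither noise, nor a search interval, nor knowledge of $s$.

## 3 Main results

We treat first the score function, then the two selectors, and finally the lower bounds. All proofs are in the Appendix. The assumptions are as follows.

(A1) $f\in\mathcal F_s$ for some $s>9/4$.

(A2) $K$ is a symmetric Lipschitz probability density with $|K(x)|+|K'(x)|\leqslant Ce^{-|x|}$ almost everywhere.

(A3) $|\kappa(x)|+|\kappa'(x)|\leqslant C|x|^{-r}$ for some $r\geqslant1$.

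(A4) $K(x)$ is proportional to $(1-x^2)_+^{r-1}$ for some real $r\geqslant2$.

Condition A4 implies A2, and A3 with the same $r$. A twice continuously differentiable kernel of compact support satisfies A3 with $r=2$. The normal kernel satisfies A3 for every $r$.

Put $\dot K=-(xK)'$, $G=2K*\dot K$ and $H=G-2\dot K$. The operator $h\partial_h$ takes $K_h$, $(K*K)_h$ and $K_h^*$ to $\dot K_h$, $G_h$ and $H_h$, respectively.

### 3.1 Criterion functions

For an i.i.d. sample $Z_1,\dots,Z_n$ and a symmetric function $k$, let
$$k^\circ(x,y)=k(x,y)-Ek(x,Z_1)-Ek(Z_1,y)+Ek(Z_1,Z_2),\qquad Q_Z(k)=n^{-2}\sum_{i\ne j}k^\circ(Z_i,Z_j).$$
For an even function $B$, the notation $Q_Z(B)$ refers to $k(x,y)=B(x-y)$. Define the non-random *ripple*
$$\rho(h)=\frac{1-n^{-1}}{2\pi}\int_{|t|>\pi/\delta}\{\kappa^2(ht)-2\kappa(ht)\}|\varphi_Y(t)|^2dt .$$
Under A4, put $d_r=2^r\Gamma(r+1/2)/\sqrt\pi$ and
$$\Phi(x)=-4d_r\sum_{k\geqslant1}\frac{\cos(2\pi kx-\pi r/2)}{(2\pi k)^{r+2}},\qquad \Phi_*=-\min\Phi>0 .$$

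**Theorem 1** *Assume* A1–A3 *and let $\delta=Dn^{-1/5-\alpha}$ with $D,\alpha>0$. Put $\ell_n=n^{1/5-r\alpha}$. Uniformly in $h\in I_n$,*
$$n^{9/10}E\big|h\partial_h(M_Y-\rho-A)(h)-Q_X(H_h)\big|=o(1)+O(\ell_n),\tag{1}$$
$$n\rho(h)=O(n^{3/5-(r+2)\alpha}),\qquad n^{9/10}h\rho'(h)=O(n^{1/2-(r+1)\alpha}).\tag{2}$$
*If* A4 *holds, then also*
$$\begin{aligned}\rho(h)&=R(f')\,\delta^{r+2}h^{-r}\{\Phi(h/\delta)+O(\delta/h+h)\},\\ \rho'(h)&=R(f')\,\delta^{r+1}h^{-r}\{\Phi'(h/\delta)+O(\delta/h+h)\}.\end{aligned}\tag{3}$$

### 3.2 Cross-validation bandwidth

Our limiting variances are values of
$$\sigma^2(\varrho)=\frac{2c_0^3}{25R(K)}\left\{\frac{2\operatorname{Var}f''(X_1)}{R(f'')}+\frac{R(f)}{R(K)}\,\varrho\right\}.$$
Let $\sigma^2_{\mathrm{cv}}=\sigma^2(4R(\dot K))$.

**Theorem 2** *Assume* A1–A3 *and let $\delta=Dn^{-\gamma}$.*

*(i) If $\gamma>\frac15+\min\{\frac3{5(r+2)},\frac1{2(r+1)}\}$, then, in distribution,*
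$$n^{3/10}(\hat h_{Y,\mathrm{cv}}-\hat h_{X,\mathrm{cv}})\to0,\qquad n^{3/10}(\hat h_{Y,\mathrm{cv}}-\hat h_{X,\mathrm{opt}})\to N(0,\sigma^2_{\mathrm{cv}}).\tag{4}$$

*(ii) Assume* A4 *and put*
$$\gamma_r=\frac15+\begin{cases}1/(2r+4),&2\leqslant r\leqslant3,\\ 1/10,&3\leqslant r\leqslant4,\\ 1/(2r+2),&r\geqslant4.\end{cases}$$
*If $\gamma>\gamma_r$, then* (4) *holds. If $1/5<\gamma<\gamma_r$, then $n^{3/10}(\hat h_{Y,\mathrm{cv}}-\hat h_{X,\mathrm{opt}})$ is not bounded in probability.*

*(iii) If* A4 *holds with $r<3$ and $\gamma=\gamma_r$, then this sequence is asymptotically normal with variance $\sigma^2_{\mathrm{cv}}$ and mean $-r\Phi_*R(f')D^{r+2}c_0^{2-r}/\{5R(K)\}$.*

*Remark 1* For the kernels of Żychaluk and Patil (2008), part (i) applies when $\gamma>7/20$. Thus the additional variance which they state at $\gamma=2/5$ does not occur. Their formula for the cross-validation variance also omits the squared limiting curvature of the criterion, which is included here. Theorem 2 makes no claim for $\gamma\leqslant1/5$, or for $\gamma=\gamma_r$ when $r\geqslant3$.

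### 3.3 Efficient bandwidth

For $0<\lambda<\infty$, put
$$R_\lambda(B)=\lambda\sum_{j\in\mathbb Z}\Big\{\int_{-1}^1(1-|u|)B(\lambda(j+u))\,du\Big\}^2,$$
and let $R_0=R$ and $R_\infty=0$. Define
$$\sigma_\lambda^2=\sigma^2\big(R(G)-R_\lambda(G)\big),\qquad m=\min(2s-4,\ s+1).$$

**Theorem 3** *Assume* A1 *and* A2. *Suppose that $\delta^m=O(n^{-1/10})$ and $\delta/h_0\to\lambda\in[0,\infty]$. Then*
$$n^{3/10}(\tilde h-\hat h_{X,\mathrm{opt}})\to N(0,\sigma_\lambda^2)$$
*in distribution. The limit is the same if the sample is drawn from densities $f_n$ with $\|f_n-f\|_s\to0$.*

Since $|\kappa|<1$ away from the origin, $R(G)<4R(\dot K)$. Hence $\sigma_\lambda^2<\sigma^2_{\mathrm{cv}}$ for every $\lambda$.

**Corollary 1** *Under the assumptions of Theorem 3, in distribution,*
$$n\{\mathrm{ISE}_X(\tilde h)-\mathrm{ISE}_X(\hat h_{X,\mathrm{opt}})\}\to\frac{5R(K)}{2c_0^3}\,\sigma_\lambda^2\,\chi_1^2 .$$
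*The same holds for $\hat h_{Y,\mathrm{cv}}$, with $\sigma^2_{\mathrm{cv}}$, whenever Theorem 2 gives* (4).

Neither the variance nor the condition on the grid can be improved.

**Theorem 4** *Assume* A2 *and $s>9/4$, and let $\check h$ be any sequence of selectors.*

*(i) Let $f\in\mathcal F_s$ and $\delta/h_0\to\lambda\in[0,\infty]$. Let $\mathcal L$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \sup_{f_1\in\mathcal F_s,\ \|f_1-f\|_s\leqslant\eta}E_{f_1}\mathcal L\big(n^{3/10}(\check h-\hat h_{X,\mathrm{opt}})\big)\geqslant E\mathcal L\big(N(0,\sigma_\lambda^2)\big).$$

*(ii) If $n^{1/10}\delta^m$ is unbounded, then the densities for which $n^{3/10}(\check h-\hat h_{X,\mathrm{opt}})$ is bounded in probability form a set of first category in $\mathcal F_s$. In particular, the rate fails at some fixed $f\in\mathcal F_s$.*

Under the assumptions of Theorem 3, its last sentence shows that $\tilde h$ attains the bound in (i) as $\eta\to0$. Passing to subsequences on which $\delta/h_0$ converges, we also see that the rate $n^{-3/10}$ is attainable at every density in $\mathcal F_s$ *if and only if* $\delta^m=O(n^{-1/10})$.

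*Remark 2* For $0<\lambda<\infty$, the difference $R(G)-R_\lambda(G)$ is the squared error, per unit length of the diagonal, of approximating $G(x-y)$ by its averages over squares of side $\lambda$. It is therefore positive, as it is for $\lambda=\infty$. Rounding costs no efficiency exactly when $\delta=o(n^{-1/5})$. Unrounded data, the "continuous case" of Żychaluk and Patil, can always be rounded this finely.

*Remark 3* As in their theorem, the target is the optimal bandwidth of the *unrounded* sample. We do not claim that a kernel estimator computed from coarse bins is as accurate as the unrounded estimator.

## 4 Examples

### 4.1 Critical exponents

Take $s=6$ and $\delta=Dn^{-\gamma}$. Table 1 lists the conditions under which the error has a centred normal limit at rate $n^{-3/10}$.

**Table 1** Admissible grids for six square integrable derivatives

| Selector | Kernel | Condition |
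|---|---|---|
| Contaminated cross-validation, 2008 result | $C^2$, compact support | $\gamma\geqslant2/5$ |
| Contaminated cross-validation | Epanechnikov ($r=2$) | $\gamma>13/40$ |
| Contaminated cross-validation | Biweight, triweight ($r=3,4$) | $\gamma>3/10$ |
| Contaminated cross-validation | Normal | $\gamma>1/5$ |
| Spectral bandwidth | Any satisfying A2 | $\gamma\geqslant1/70$ |

For the Epanechnikov kernel, $-4\Phi$ is the fourth periodic Bernoulli polynomial and $\Phi_*=7/960$. At $\gamma=13/40$, contaminated cross-validation therefore undersmooths, with limiting mean $-7D^4R(f')/1440$.

### 4.2 Comparison of variances

For the normal kernel, $4R(\dot K)/R(K)=3$ and $R(G)/R(K)=3\cdot2^{-5/2}$. For the Epanechnikov kernel these ratios are $6$ and $46/77$.

If $f$ is normal, then $\sigma_\lambda^2/\sigma_{\mathrm{cv}}^2$ lies between approximately $0.32$ ($\lambda=0$) and $0.44$ ($\lambda=\infty$) for the normal kernel. The corresponding values for the Epanechnikov kernel are $0.19$ and $0.27$. These figures are evaluations of the limit formulae, not simulation results.

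## Appendix

Throughout, $C$ and $c$ are positive constants, $P_n$ is the empirical distribution of the $X_i$, and $\mathbb G_n=\sqrt n(P_n-P)$. In the lemmas and in the proof of Theorem 3, the density may depend on $n$, provided it converges in $\mathcal F_s$. We suppress this index. Such densities are uniformly bounded, and the tails of $\int|t|^{2s}|\varphi|^2$ are uniformly small.

The Fourier transforms of $\dot K$, $G$ and $H$ are $x\kappa'$, $\kappa_G=2x\kappa'\kappa$ and $\kappa_H=2x\kappa'(\kappa-1)$. They are bounded and square integrable. Moreover, $1-\kappa=\mu x^2/2+O(x^4)$ and $x\kappa'=-\mu x^2+O(x^4)$. With $s'=\min(s,3)$, it follows that
$$|\kappa_H(x)-\mu^2x^4|+\kappa_H^2(x)\leqslant C|x|^{2s'},\qquad\sup_{h\in I_n}h^{2s'}=o(n^{-9/10}).\tag{5}$$

Two lemmas precede the proof of Theorem 1.

**Lemma 1** *(i) Let $Z$ be $X$ or $Y$, with characteristic function $\chi$. Let $B\in L^1\cap L^2$ be even, with Fourier transform $w$. Then*
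$$n^{-2}\sum_{i\ne j}B(Z_i-Z_j)=\frac{1-n^{-1}}{2\pi}\int w|\chi|^2+\Lambda+Q_Z(B),$$
*where $E\Lambda^2\leqslant Cn^{-1}\int w^2|\chi|^2$ and $EQ_Z^2(B)\leqslant Cn^{-2}\int w^2$.*

*(ii) For a bounded even function $w$ on $\Omega$, the same holds for $(2\pi)^{-1}\int_\Omega w\hat\Psi$. Here $Z=\tilde X$, $\chi=\psi$, $B(x)=(2\pi)^{-1}\int_\Omega w(t)e^{itx}dt$, and all integrals are over $\Omega$.*

*(iii) Let $B\in L^2$. If $h/h_0\to1$, then $h_0R(B_h-B_{h_0})\to0$. If $\delta=o(h_0)$, then $hE\{B_h(Y_1-Y_2)-B_h(X_1-X_2)\}^2\to0$ uniformly on $I_n$.*

*Proof* Parts (i) and (ii) are Hoeffding's decomposition. We have
$$E\Lambda^2\leqslant4n^{-1}E\{E(B(Z_1-Z_2)|Z_1)\}^2,\qquad EQ_Z^2(B)\leqslant2n^{-2}EB^2(Z_1-Z_2).$$
Bound the density by $\|f\|_\infty$ and apply Plancherel's identity. In (ii), bound the bin probabilities by $\delta\|f\|_\infty$ and apply Parseval's identity on $\Omega$.

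Part (iii) is immediate for Lipschitz $B$ of compact support, since $|Y_i-X_i|\leqslant\delta$. Such functions are dense in $L^2$, and both expressions are at most $CR(B)$. □

**Lemma 2** *For almost every $t\in\Omega$, $|\psi|^2=S|\varphi+e|^2$, where $e(t)=t\sum_{k\ne0}\varphi(t_k)/t_k$. Furthermore,*
$$\int_\Omega t^{-2}|e|^2=o(\delta^{2s+2}),\qquad\int_\Omega(1+t^2)^s|\varphi+e|^2\leqslant C,\qquad\int_\Omega t^4\big||\varphi+e|^2-|\varphi|^2\big|=o(\delta^m).$$

*Proof* The bin probabilities are $\delta$ times the values, at the midpoints, of the convolution of $f$ with the density of $U_1$. This convolution has an integrable Fourier transform. Poisson's formula gives
$$\psi(t)=\sum_k(-1)^k\varphi(t_k)\frac{\sin(\delta t_k/2)}{\delta t_k/2}=\frac{\sin(\delta t/2)}{\delta t/2}\{\varphi(t)+e(t)\}.$$
For $k\ne0$ we have $|t_k|\geqslant\pi|k|/\delta$. By the Cauchy–Schwarz inequality,
$$t^{-2}|e(t)|^2\leqslant C\delta^{2s+2}\sum_{k\ne0}|t_k|^{2s}|\varphi(t_k)|^2 .$$
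Integration gives the first bound, which implies the second. The last integral is at most
$$2\Big(\int_\Omega t^{-2}|e|^2\int_\Omega t^{10}|\varphi|^2\Big)^{1/2}+\int_\Omega t^4|e|^2=o\big(\delta^{s+1}\max(1,\delta^{s-5})\big)+o(\delta^{2s-4}).\qquad\square$$

*Proof of Theorem 1* By the triangle inequality, one sample of noise suffices. Apply Lemma 1 with $B=H_h$. The expectation of $h\partial_h(M_Y-\rho-A)$ is
$$\frac1{2\pi}\int_\Omega\kappa_H(ht)S^2|\varphi+e|^2dt-\mu^2\theta h^4+O(n^{-1}).$$
Since $\delta\leqslant h$ eventually and $1-S^2\leqslant C\min(1,\delta^2t^2)$, (5) gives $|\kappa_H(ht)S^2-\mu^2h^4t^4|\leqslant C|ht|^{2s'}$. By Lemma 2 and $m>1/2$, the expectation is $O(h^{2s'})+o(h^4\delta^m)+O(n^{-1})=o(n^{-9/10})$.

The periodicity of $|\psi|$ gives
$$|\varphi_Y(t_k)|^2=t^2|\varphi_Y(t)|^2/t_k^2,\qquad t\in\Omega,\ k\neq0.\tag{6}$$
Hence $\int_{\Omega^c}|\varphi_Y|^2=O(\delta^2)$. On $\Omega^c$, A3 gives $|\kappa(ht)|\leqslant C(\delta/h)^r$ and $|\kappa_H(ht)|\leqslant C(\delta/h)^{r-1}$. This proves (2). Together with (5), it also gives
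$$n^{9/5}E\Lambda^2\leqslant Cn^{4/5}\{h^{2s'}+\delta^2(\delta/h)^{2r-2}\}=o(1)+O(\ell_n^2).$$
Finally, $Q_Y(H_h)-Q_X(H_h)$ is a degenerate U-statistic in the pairs $(X_i,Y_i)$. By Lemma 1(iii), its second moment is $o(n^{-9/5})$. This proves (1). Taking $Y=X$, $\Omega=\mathbb R$, $S=1$ and $e=0$ in this argument gives (1) for $M_X$, with $\rho=\ell_n=0$.

Under A4, $\kappa(x)=\Gamma(r+\frac12)(2/x)^{r-1/2}J_{r-1/2}(x)$. The expansion of Bessel functions (Watson 1944, Sect. 7.21) gives, as $x\to\infty$,
$$\kappa(x)=d_rx^{-r}\{\cos(x-\pi r/2)+O(x^{-1})\},\qquad\kappa'(x)=-d_rx^{-r}\{\sin(x-\pi r/2)+O(x^{-1})\}.$$
For $t\in\Omega$ and $k\ne0$, we have $|ht_k|=2\pi|k|h/\delta\pm ht$. Therefore, uniformly,
$$\frac{(\kappa^2-2\kappa)(ht_k)}{t_k^2}=-\frac{2d_r}{h^r}\Big(\frac\delta{2\pi|k|}\Big)^{r+2}\Big\{\cos\Big(\frac{2\pi|k|h}\delta-\frac{\pi r}2\Big)+O\Big(\frac\delta h+h|t|\Big)\Big\}.$$
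By Lemma 2, $(2\pi)^{-1}\int_\Omega t^2|\varphi_Y|^2=R(f')+O(\delta)$ and $\int_\Omega|t|^3|\varphi_Y|^2\leqslant C$. Using (6), summing over $k$ and integrating gives the first line of (3). The second follows in the same way from
$$\kappa_H(x)=2d_rx^{1-r}\{\sin(x-\pi r/2)+O(x^{-1})\}.\qquad\square$$

### Notation

Put $\epsilon=n^{-1/10}$, $h(v)=h_0e^{\epsilon v}$ and $a=R(K)/c_0$. For an absolutely continuous random function $\mathcal C_n$ on $I_n$, let $\xi_n(v)$ be the value of $n^{9/10}h\partial_h(\mathcal C_n-A)$ at $h(v)$. We call $\mathcal C_n$ *regular with score $Z_n$* if
$$\sup_{h(v)\in I_n}E|\xi_n(v)|=O(1),\qquad\sup_{|v|\leqslant M}E|\xi_n(v)-Z_n|\to0\quad\text{for every }M.$$

The next two proofs use Lemmas 3–5, which are stated and proved after them. By Lemmas 3 and 4, a minimiser $\hat h$ of a regular criterion satisfies
$$n^{3/10}(\hat h-\hat h_{X,\mathrm{opt}})=\frac{c_0}{5a}\big\{n^{9/10}Q_X(G_{h_0})+2\mu c_0^2\mathbb G_nf''-Z_n\big\}+o_P(1).\tag{7}$$
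For $u\in L^2$ we have $\mathbb G_nu=\mathbb G_n\Pi u+o_P(1)$, since $\Pi u\to u$ in $L^2$. Thus $\mathbb G_nf''$ is, up to $o_P(1)$, a function of the discretised sample. By Lindeberg's theorem it is asymptotically $N(0,\operatorname{Var}f''(X_1))$. Note also that
$$\Big(\frac{c_0}{5a}\Big)^2\Big\{4\mu^2c_0^4\operatorname{Var}f''(X_1)+\frac{2R(f)\varrho}{c_0}\Big\}=\sigma^2(\varrho).\tag{8}$$

*Proof of Theorem 2* Write $\alpha=\gamma-1/5$. If $\ell_n\to0$, then Theorem 1 and Lemma 1 show that $M_Y-\rho$ is regular with score $Z_n=n^{9/10}Q_X(H_{h_0})$. The function $M_X$ is regular with the same score.

For this score, the expression in braces in (7) is
$$n^{9/10}Q_X(2\dot K_{h_0})+2\mu c_0^2\mathbb G_nf''.$$
Apply Lemma 5 with $B=2\dot K$ on an auxiliary grid of width $n^{-1/10}$, for which $\lambda=\infty$. It shows that the two terms are asymptotically independent and normal. By (8), the right side of (7) tends to $N(0,\sigma^2_{\mathrm{cv}})$. To obtain (4), it therefore suffices to show that $\rho$ does not affect the conclusion of Lemma 3.

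*Part (i).* The condition implies $r\alpha>1/5$, so $\ell_n\to0$. If $\alpha>3/\{5(r+2)\}$, then $\rho=o(n^{-1})$ by (2), and Lemma 3 applies with $J_n=\rho$. If $\alpha>1/(2r+2)$, then (2) shows that $M_Y$ itself is regular with score $Z_n$.

*Sufficiency in (ii), and part (iii).* For $r\geqslant4$ use (i). In the remaining cases $\alpha>1/10$ and $\alpha\geqslant1/(2r+4)$, so again $\ell_n\to0$. By (3), $\rho=\rho_0+J_n$, where
$$\rho_0(h)=-\Phi_*R(f')\delta^{r+2}h^{-r},\qquad J_n(h)=R(f')\delta^{r+2}h^{-r}\{\Phi(h/\delta)+\Phi_*\}+o(n^{-1}).$$
The main term of $J_n$ is non-negative, and it vanishes on a lattice of spacing $\delta=o(n^{-3/10})$. Lemma 3 therefore applies to $\mathcal C_n=M_Y-\rho+\rho_0$. The contribution of $\rho_0$ to $\xi_n$ is
$$r\Phi_*R(f')D^{r+2}(n^{1/5}h)^{-r}n^{1/2-(r+2)\alpha}.$$
This tends to zero when $\gamma>\gamma_r$. In case (iii), it adds $r\Phi_*R(f')D^{r+2}c_0^{-r}$ to the score, and (7) gives the stated mean.

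*Necessity in (ii).* Write $\hat h_{Y,\mathrm{cv}}=h(\hat v)$. By Lemma 4, it suffices to find a subsequence on which $P(|\hat v|\leqslant M)\to0$ for every $M$. By (1), the oscillation of $n(M_Y-\rho)(h(v))$ on any bounded $v$-interval is $O_P(1+\ell_n)$.

Suppose first that $\alpha<1/10$. Since $\gamma<\gamma_r$, we also have $\alpha<1/(2r+2)$. The sequence $h_0/\delta=c_0n^\alpha/D$ diverges with increments tending to zero. Along a subsequence it therefore converges modulo 1 to a point where $\Phi'\ne0$. For $|v|\leqslant M+1$ we have $\{h(v)-h_0\}/\delta\to0$.

By (3), the derivative of $n\rho(h(v))$ on this interval has constant sign and modulus at least $cn^{1/2-(r+1)\alpha}$. This is of larger order than $1+\ell_n$. With probability tending to one, $M_Y$ is thus smaller at one of the points $v=\pm(M+1)$ than anywhere on $[-M,M]$.

Suppose next that $\alpha\geqslant1/10$. Then $r<3$, $\alpha<1/(2r+4)$ and $\ell_n=O(1)$. Put $\Theta_n=nR(f')\delta^{r+2}h_0^{-r}$, so that $\Theta_n\epsilon\to\infty$. The relative error term in (3) is $O(\epsilon)$ uniformly on $I_n$.

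As $\delta=O(n^{-3/10})$, for each fixed $N>M$ there is a point $v'\in[-N-C,-N]$ with $\Phi(h(v')/\delta)=-\Phi_*$. For $|v|\leqslant M$ and large $n$,
$$n\rho(h(v))-n\rho(h(v'))\geqslant\Theta_n\{\Phi_*(e^{r\epsilon N}-e^{r\epsilon M})-C\epsilon\}\geqslant\Theta_n\epsilon\{r\Phi_*(N-M)-C\},$$
where $C$ does not depend on $N$. For large $N$ the right side diverges. Hence $P(|\hat v|\leqslant M)\to0$. □

*Proof of Theorem 3* By Lemmas 1 and 2,
$$|E\hat\theta-\theta|=o(T^{4-2s})+o(\delta^m)+O(n^{-1}),\qquad\operatorname{Var}\hat\theta\leqslant C(n^{-1}T^4+n^{-2}T^9).$$
Since $s>9/4$ and $\delta^m=O(n^{-1/10})$, this gives
$$E|\hat\theta-\theta|=o(n^{-1/10}).\tag{9}$$

The statistic $hW'(h)$ has the form in Lemma 1(ii), with weight $w_h(t)1\{|t|>T\}$, where
$$w_h(t)=\sum_k\kappa_G(ht_k)S(t_k).$$
Since $\sum_kS(t_k)=1$, we have $|w_h|\leqslant C$. Jensen's inequality also gives
$$\int_\Omega w_h^2\leqslant C/h,\qquad\int_\Omega(w_h-w_{h_0})^2\leqslant2\pi R(G_h-G_{h_0}).$$
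The band $T<|t|\leqslant\pi/\delta$ is empty unless $T=n^{1/5}/\log n$. In that case Lemma 2 bounds the integral of $|\psi|^2$ over the band by $CT^{-2s}=o(n^{-9/10})$. Hence the mean and the linear part of $hW'(h)$ are $o(n^{-9/10})$ in $L^1$, uniformly in $h>0$. The same bounds apply to $W$ itself, so that
$$E\{|W(h)|+|hW'(h)|\}\leqslant C(n^{-9/10}+n^{-1}h^{-1/2}),\qquad h>0.\tag{10}$$

For $x\in\delta\mathbb Z$,
$$\frac1{2\pi}\int_\Omega w_{h_0}(t)e^{itx}dt=\frac1{2\pi}\int_{\mathbb R}\kappa_G(h_0t)S(t)e^{itx}dt=EG_{h_0}(x+U_1-U_2).$$
At $x=\tilde X_i-\tilde X_j$, this is the bin average $\bar G(X_i,X_j)$ of Lemma 5. Omitting the frequencies $|t|\leqslant T$ changes the degenerate part by a variable with second moment $O(n^{-2}T)=o(n^{-9/5})$. Together with (9) and Lemma 1(iii), this shows that $\tilde M$ is regular with score $n^{9/10}Q_X(\bar G)$.

It remains to localise $\tilde h$. Let $F$ be locally absolutely continuous, and let $\omega>0$ satisfy $\omega(h')\leqslant C\omega(h)$ for $h\leqslant h'\leqslant3h$. Averaging the fundamental theorem of calculus over $[h,3h]$ gives
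$$\sup_{h>0}\frac{|F(h)|}{\omega(h)}\leqslant C\int_0^\infty\frac{|F(h)|+|hF'(h)|}{\omega(h)}\frac{dh}h.\tag{11}$$
Take $F=W$ and $\omega=A$. By (10) and the substitution $h=h_0u$, the right side has expectation $O(n^{-1/10})$. With (9), we obtain $\sup_h|\tilde M/A-1|\to0$ in probability. Since $A\geqslant(1+c)A(h_0)$ outside $I_n$, all minimisers of $\tilde M$ lie in $I_n$ with probability tending to one.

Now (7) gives
$$n^{3/10}(\tilde h-\hat h_{X,\mathrm{opt}})=\frac{c_0}{5a}\{N_n+2\mu c_0^2\mathbb G_nf''\}+o_P(1),$$
where $N_n$ is the variable of Lemma 5 with $B=G$. That lemma and (8) complete the proof. □

**Lemma 3** *Let $\mathcal C_n$ be regular with score $Z_n$. Uniformly for bounded $v$,*
$$F_n(v):=n\{\mathcal C_n(h(v))-\mathcal C_n(h_0)\}=\tfrac52av^2+Z_nv+o_P(1).\tag{12}$$
*Let $J_n$ be non-random, with $J_n\geqslant-o(n^{-1})$ uniformly on $I_n$. Suppose that $J_n\leqslant o(n^{-1})$ uniformly on a subset which comes within $o(n^{-3/10})$ of every point of $I_n$. If $h(\hat v)$ minimises $\mathcal C_n+J_n$ over $I_n$ with probability tending to one, then*
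$$\hat v=-Z_n/(5a)+o_P(1),\qquad n^{3/10}\{h(\hat v)-h_0\}=c_0\hat v+o_P(1).$$

*Proof* We have $F_n(v)=q_n(v)+\int_0^v\xi_n$, where
$$q_n(v)=a\epsilon^{-2}(e^{-\epsilon v}+e^{4\epsilon v}/4-5/4).$$
This gives (12). Also $Z_n=O_P(1)$, and $q_n(v)\geqslant av^2/2$ because $q_n''\geqslant a$.

Compare $h(\hat v)$ with a point of the given subset close to $h(-Z_n/(5a))$. By (12),
$$F_n(\hat v)\leqslant-Z_n^2/(10a)+o_P(1).$$
On the other hand, with $u$ and $v$ restricted to the range corresponding to $I_n$,
$$E\sup_{|v|\geqslant M}v^{-2}\Big|\int_0^v\xi_n\Big|\leqslant\int\frac{E|\xi_n(u)|}{\max(M,|u|)^2}du\leqslant\frac CM .$$
With probability at least $1-C/M$, therefore, $F_n(v)\geqslant av^2/4$ for all $|v|\geqslant M$. Hence $\hat v=O_P(1)$. Substitution in (12) gives $\{\hat v+Z_n/(5a)\}^2\leqslant o_P(1)$. □

**Lemma 4** *Under* A1 *and* A2, $\mathrm{ISE}_X$ *is regular with score*
$$Z_n^{\mathrm{opt}}=n^{9/10}Q_X(G_{h_0})+2\mu c_0^2\mathbb G_nf'',$$
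*and $n^{3/10}(\hat h_{X,\mathrm{opt}}-h_0)=-c_0Z_n^{\mathrm{opt}}/(5a)+o_P(1)$.*

*Proof* The expectation of $\mathrm{ISE}_X$ is
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\{1-\kappa(ht)\}^2|\varphi|^2dt-\frac1{2\pi n}\int\kappa^2(ht)|\varphi|^2dt .$$
By (5), $h\partial_h(\mathrm{MISE}-A)=o(n^{-9/10})$ on $I_n$. For $F=\mathrm{ISE}_X-\mathrm{MISE}$, Hoeffding's decomposition gives
$$F(h)=Q_X((K*K)_h)+2(P_n-P)\big[\{(1-n^{-1})K*K-K\}_h*f\big],$$
$$hF'(h)=Q_X(G_h)+2(P_n-P)\big[\{(1-n^{-1})G-\dot K\}_h*f\big].$$
The Fourier transform of $G-\dot K$ is $O(x^2)$, and it is asymptotic to $-\mu x^2$ at zero. Hence $h^{-2}(G-\dot K)_h*f\to\mu f''$ in $L^2$. Regularity follows from Lemma 1.

The Fourier transform of $K*K-K$ is also $O(x^2)$. Consequently, for all $h>0$,
$$E\{|F(h)|+|hF'(h)|\}\leqslant C\{n^{-1}h^{-1/2}+n^{-1/2}\min(h^2,h^{-1/2})\}.$$
Let $\omega(h)=(nh)^{-1}+\min(h^4,1)$. Since $1-\kappa(x)\geqslant c\min(x^2,1)$, we have $\mathrm{MISE}\geqslant c\omega$ for large $n$. Split the integral in (11) at $h_0$ and at 1. Its expectation is $O(n^{-1/10})$, so $\sup_h|\mathrm{ISE}_X/\mathrm{MISE}-1|\to0$ in probability.

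For each $M$, $\mathrm{MISE}/A\to1$ uniformly on $h\leqslant Mn^{-1/5}$, while $\mathrm{MISE}\geqslant cM^4n^{-4/5}$ for larger $h$. Thus $\hat h_{X,\mathrm{opt}}\in I_n$ with probability tending to one, and Lemma 3 applies. □

Corollary 1 follows by applying (12) to $\mathrm{ISE}_X$ at the selected and the optimal bandwidths.

**Lemma 5** *Let $B$ be even with $|B(x)|\leqslant Ce^{-|x|/2}$, and let $\delta/h_0\to\lambda\in[0,\infty]$. Let $\bar B(x,y)$ be the average of $B_{h_0}(x'-y')$ over the product of the bins containing $x$ and $y$. Put*
$$k(x,y)=B_{h_0}(x-y)-\bar B(x,y),\qquad N_n=n^{9/10}Q_X(k),\qquad\nu=\frac{2R(f)}{c_0}\{R(B)-R_\lambda(B)\}.$$
*Then, for every real $u$,*
$$E(e^{iuN_n}\mid\tilde X_1,\dots,\tilde X_n)\to e^{-u^2\nu/2}\quad\text{in }L^2 .$$
*If $\lambda=\infty$, then also $n^{9/10}Q_X(\bar B)\to0$ in probability.*

*Proof* Write $h=h_0$ and $\lambda_n=\delta/h$. We have
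$$|k|\leqslant C/h,\qquad\sup_x\int|k(x,y)|dy\leqslant C.\tag{13}$$
Since $\|f-g\|_{L^1}\to0$, it follows that
$$\mathcal E_n:=\iint k^2\,|f\otimes f-g\otimes g|=o(h^{-1}).$$

We first show that $hEk^2(X_1,X_2)\to c_0\nu/2$. For $\lambda=0$, this follows from Lemma 1(iii) and Jensen's inequality, because $\bar B(X_1,X_2)=E\{B_h(Y_1-Y_2)|X_1,X_2\}$.

For $\lambda>0$, the bound on $\mathcal E_n$ lets us replace $f$ by $g$. Put $g^\star(z)=\int g(x)g(x+z)dx$. As $g\otimes g$ is constant on products of bins,
$$h\iint k^2\,g\otimes g=\int B^2(z)g^\star(hz)dz-\lambda_n\sum_j\Big\{\int_{-1}^1(1-|z|)B(\lambda_n(j+z))dz\Big\}^2g^\star(j\delta).$$
The functions $g^\star$ are uniformly bounded, and $g^\star(z_n)\to R(f)$ whenever $z_n\to0$. For $\lambda<\infty$, dominated convergence gives the claim. For $\lambda=\infty$, use $|\bar B|\leqslant C/\delta$ and $\sup_x\int|\bar B(x,y)|dy\leqslant C$. These show that the last term and $hE\bar B^2$ are $O(h/\delta)$. This gives the claim and the final assertion of the lemma.

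Next, $k\,g\otimes g$ integrates to zero over each product of bins. The Cauchy–Schwarz inequality on each such square gives
$$E\big[E\{k(X_1,X_2)\mid\tilde X_1,\tilde X_2\}\big]^2\leqslant2\mathcal E_n=o(h^{-1}).\tag{14}$$

We use Theorem 1 of Hall (1984). For a degenerate symmetric kernel $k^\circ$, put $k_2(x,y)=Ek^\circ(x,Z_1)k^\circ(y,Z_1)$. The theorem states that $\sum_{i<j}k^\circ(Z_i,Z_j)$ is asymptotically normal, with mean zero and variance $n^2E(k^\circ)^2/2$, provided
$$\{Ek_2^2+n^{-1}E(k^\circ)^4\}/\{E(k^\circ)^2\}^2\to0 .$$
Dependence of the distribution on $n$ can be absorbed into the kernel by representing the observations as functions of uniform variables.

By (13), $k^\circ=k+O(1)$ and $E(k^\circ)^4=O(h^{-3})$. Also $|k_2|\leqslant C/h$ and $E|k_2|\leqslant C$, so $Ek_2^2=O(h^{-1})$. If $\nu>0$, Hall's ratio is $O(h+(nh)^{-1})$, and hence $N_n\to N(0,\nu)$. If $\nu=0$, then $N_n\to0$ in $L^2$ and the lemma is proved.

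To obtain conditional convergence, we use the two-copy device of Hoeffding (1952). Let $X_i'$ be conditionally independent copies of $X_i$ given $\tilde X_i$, and compute $N_n'$ from them. Then $N_n-N_n'$ is a degenerate U-statistic in the pairs $(X_i,X_i')$, based on the kernel $k(X_1,X_2)-k(X_1',X_2')$. This kernel is bounded by $C/h$, and its absolute value has bounded conditional expectation given one pair. The preceding argument and (14) give $N_n-N_n'\to N(0,2\nu)$.

If $\chi_n$ is the conditional characteristic function in the lemma, we have shown that
$$E\chi_n\to e^{-u^2\nu/2},\qquad E|\chi_n|^2=Ee^{iu(N_n-N_n')}\to e^{-u^2\nu}.$$
These limits imply the assertion. □

*Proof of Theorem 4(i)* Choose $b\in C_c^\infty(\{f>0\})$ with $\int b=0$ and $\int b^2/f=1$. For fixed $\tau$ and large $n$, the function $f_\tau=f+\tau n^{-1/2}b$ is a density within distance $\eta$ of $f$. The log-likelihood ratio of the unrounded sample is
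$$\tau\Delta_n-\tau^2/2+o_P(1),\qquad\Delta_n=\mathbb G_n\Pi(b/f)\to N(0,1).$$
Thus the alternatives are contiguous and the likelihood ratios are uniformly integrable.

Apply Lemma 4 under $f_\tau$, and express the result using quantities centred under $f$. There are three changes:

- The bandwidth $h_0$ changes by a factor $1+O(n^{-1/2})$. This is negligible, by Lemma 1(iii).
- With $u=G_{h_0}*b$, which is bounded, the change of centring in $Q_X(G_{h_0})$ is $-2\tau n^{-1/2}(1-n^{-1})(P_n-P)u+O(n^{-1})=O_P(n^{-1})$.
- The term $\mathbb G_nf''$ becomes $\mathbb G_nf''-\tau\int bf''+o_P(1)$.

Consequently, under $f_\tau$,
$$n^{3/10}(\check h-\hat h_{X,\mathrm{opt}})=\Gamma_n+\frac{c_0}{5a}N_n-\beta\tau+o_P(1),\qquad\beta=\frac{2\mu c_0^3}{5a}\int bf''.$$
Here $N_n$ is as in Lemma 5 with $B=G$, and
$$\Gamma_n=n^{3/10}(\check h-h_0)+\frac{c_0}{5a}\{n^{9/10}Q_X(\bar G)+2\mu c_0^2\mathbb G_n\Pi f''\}.$$
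Both $\Gamma_n$ and $\Delta_n$ are functions of the discretised sample and the randomisation, and neither depends on $\tau$.

Take a subsequence realising the lower limit in the theorem. Along a further subsequence, $(\Gamma_n,\Delta_n,N_n)$ converges in distribution under $f$ to $(\Gamma,\Delta,N)$ in $[-\infty,\infty]\times\mathbb R^2$. By Lemma 5, $N\sim N(0,\nu)$ is independent of $(\Gamma,\Delta)$. For every $\tau$, the lower limit is therefore at least
$$E\Big[e^{\tau\Delta-\tau^2/2}\,\mathcal L\Big(\Gamma+\frac{c_0}{5a}N-\beta\tau\Big)\Big].$$
Average over $\tau\sim N(0,\varsigma^2)$. Given $(\Gamma,\Delta)$, the resulting weight in $\tau$ is proportional to a normal density with variance $\varsigma^2/(1+\varsigma^2)$, and its total mass has expectation one. A shift of a centred normal variable cannot decrease the expectation of $\mathcal L$. Hence the average is at least
$$E\mathcal L\Big(N\Big(0,\ \frac{c_0^2\nu}{25a^2}+\frac{\beta^2\varsigma^2}{1+\varsigma^2}\Big)\Big).$$
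The admissible functions $b/f$ are dense among the centred functions of unit norm in $L^2(P)$. Thus $(\int bf'')^2$ can be taken arbitrarily close to $\operatorname{Var}f''(X_1)$. Let $\varsigma\to\infty$ and use (8). □

*Proof of Theorem 4(ii)* Write $h_0(f)$ and $\theta(f)$ to show the dependence on the density. By Lemma 4, every density at which the rate holds belongs to one of the sets
$$\mathcal A_N=\big\{f\in\mathcal F_s:\ P_f\big(n^{3/10}|\check h-h_0(f)|>N\big)\leqslant1/4\ \text{ for all }n\geqslant N\big\},\qquad N\in\mathbb N.$$
These sets are closed. Indeed, for fixed $n$, the map $f\mapsto h_0(f)$ is continuous and the law of $\check h$ is continuous in total variation, so the displayed probability is lower semicontinuous.

Suppose that $\mathcal A_N$ has an interior point. By truncation and mollification, it has an interior point $f\in C_c^\infty$. The derivative $f^{(5)}$ does not vanish identically on $\{f>0\}$. Otherwise $f$ would be a non-zero polynomial on a component of this set, with all derivatives vanishing at an endpoint.

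Choose $b\in C_c^\infty(\{f>0\})$ with $\int bf^{(5)}<0$, and put
$$V(x)=\eta\,\delta^{s+1}b(x)\{1-\cos(2\pi x/\delta)\},\qquad f_1=f+V'.$$
Then $\|V'\|_s\leqslant C\eta$ and $\|V'\|_\infty=O(\delta^s)$. For a small fixed $\eta>0$ and all large $n$, the function $f_1$ is therefore a density in $\mathcal A_N$. Since $V$ vanishes at the grid points, $f_1$ and $f$ have identical bin probabilities. So $\check h$ has the same law under both.

However,
$$\begin{aligned}\theta(f_1)-\theta(f)&=-2\int f^{(5)}V+R(V''')\\&=-2\eta\delta^{s+1}\Big\{\int bf^{(5)}+o(1)\Big\}+\tfrac12\eta^2(2\pi)^6\delta^{2s-4}\{R(b)+o(1)\}\ \geqslant\ c\delta^m .\end{aligned}$$
Hence $n^{3/10}|h_0(f_1)-h_0(f)|\geqslant cn^{1/10}\delta^m>2N$ for some arbitrarily large $n$. The definition of $\mathcal A_N$ then gives two disjoint events, each of probability at least $3/4$. This is impossible.

Every $\mathcal A_N$ is thus nowhere dense. By Baire's theorem, their union is not all of $\mathcal F_s$. □
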